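# Recovering the Policy Objective from Two Hessians in Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Newton in a Reproducing Kernel Hilbert Space (RKHS) uses the Hessian operator of the expected return as a local model and covers the higher derivatives with a cubic penalty. We ask how much information those higher derivatives add, for softmax policies with a universal kernel and exact derivatives. For every finite discounted Markov decision process (MDP), we prove that two second-order evaluations and one further return value, taken at random policies, determine the return of every policy with probability one. The count does not depend on the numbers of states and actions or on the discount factor, and the MDP need not be generic. One Hessian is insufficient, even with linearly many additional gradients. At a single random policy, the first three derivatives determine all the others, also on continuous state spaces with continuous transition densities. When the state records time, one Hessian yields an optimal policy by back-substitution. Randomization is necessary: deterministic methods of order $p$ need at least $T/p$ evaluations at horizon $T$.

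## 1 Introduction

Policies whose logits lie in an RKHS can be optimized without fixing a parametric model [1, 2]. Zhang, Tang, Wang and Ding [3] extended this approach to second order. They represented the Hessian of the return in the tensor product of the RKHS with itself and used it in a cubic regularized Newton step.

Existing guarantees treat such derivatives as local information. Cubic Policy Newton converges to stationary points [3, 4], and local quadratic rates hold under an invertibility assumption [3] or with entropy regularization [5]. Exact policy mirror descent converges at the rate of the discount factor, and this is tight for that family [6]. Policy iteration terminates within $O\big(\frac{|\mathcal S||\mathcal A|}{1-\gamma}\log\frac1{1-\gamma}\big)$ evaluations [7]. Each of these counts grows with the accuracy or with the problem.

A universal kernel, however, embeds signed measures without loss [8]. The Hessian operator therefore retains an interaction between every pair of decisions. **Do a few Hessians already determine the whole objective?** The obstacle is symmetry. A decision $x$ affects how often a decision $y$ is reached, and $y$ affects how often $x$ is reached. The Hessian reports only the sum of the two effects. Their difference is a skew-symmetric matrix with quadratically many unknown entries, and it can change the optimal policy.

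We answer the question by studying how this hidden matrix moves with the policy. The contributions are as follows.

- Two Hessians and one further return determine the objective of every finite discounted MDP (Theorem 4.2). For a fixed action set, replacing the second Hessian takes $\Omega(|\mathcal S|)$ gradients at random policies (Theorem 4.3).
- At one random policy, the first three derivatives determine the objective, and order three is minimal (Theorem 4.5). The term that the cubic penalty replaces is thus the last one that carries new information.
- In episodic problems, one Hessian gives an optimal policy by an explicit recursion (Theorem 4.6). No deterministic method of any fixed order has a comparable guarantee (Theorem 4.7).

These results concern the information in exact derivatives. They are not sample complexity bounds.

## 2 Preliminaries

### 2.1 Policy Newton in RKHS

Let $\mathcal S$ be a compact metric space and $\mathcal A$ a finite set. An MDP has an initial law $\rho$, transitions $P$ and a reward $r$. We maximize the expected return $J(\pi)$ and write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ as usual. We consider two classes.

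- **Discounted MDPs.** Here $J(\pi)=\mathbb E\sum_{t\ge0}\gamma^t r(s_t,a_t)$ with $0<\gamma<1$. The reward is continuous, and $\rho$ and $P$ have continuous densities with respect to a known finite measure $m$ of full support. Every finite MDP qualifies, with $m$ the counting measure.
- **Episodic MDPs.** Here $\mathcal S$ is a disjoint union of compact layers $\mathcal S_1,\dots,\mathcal S_T$, visited in order, and $J(\pi)=\mathbb E\sum_{t=1}^T r(s_t,a_t)$. The transitions and the bounded reward need only be Borel.

Let $K$ be a continuous kernel on $\mathcal S\times\mathcal A$. We assume it is *universal*, meaning that its RKHS $\mathcal H_K$ is dense in $C(\mathcal S\times\mathcal A)$. A Gaussian or Matérn kernel on states, multiplied by the identity kernel on actions, is an example. On a finite set, universality means that the Gram matrix is nonsingular. With the temperature absorbed into $K$, the policy is
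$$\pi_h(a\mid s)=\frac{e^{h(s,a)}}{\sum_b e^{h(s,b)}},\qquad h\in\mathcal H_K .$$
We write $J(h)=J(\pi_h)$. The exact Policy Newton step of [3] maximizes
$$\langle\nabla J(h),\bar h\rangle+\tfrac12\langle\nabla^2J(h)\bar h,\bar h\rangle-\tfrac\beta6\|\bar h\|^3 .$$

### 2.2 Recovery from derivatives

An *evaluation of order $p$* at $h$ returns $J(h),\nabla J(h),\dots,\nabla^pJ(h)$. A *random policy* is $\pi_h$ with
$$h=\lambda\sum_j2^{-j}\zeta_j\psi_j ,$$
where $(\psi_j)$ is an orthonormal basis of $\mathcal H_K$ and $\lambda,\zeta_1,\zeta_2,\dots$ are independent and uniform on $[-1,1]$.

**Definition 2.1.** A list of evaluations at random policies *recovers the objective* on a class of MDPs if one measurable rule, seeing only the evaluation points and the answers, outputs the function $\pi\mapsto J(\pi)$ with probability one for each MDP in the class.

Recovering the objective in particular identifies the optimal policies.

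In earlier work, Furmston, Lever and Barber [9] wrote the cross term of the policy Hessian as a matrix plus its transpose. The expansion in Lemma 3.1 below is a form of classical Markov chain perturbation theory [10, 11]. An ambiguity under transposition, and the use of short cycles to resolve signs, are familiar from recovering a matrix from its principal minors [12, 13]. Differential algebra is a standard tool for identifiability [14]. General identification theorems [15] use a number of experiments proportional to the number of parameters, which here is of order $|\mathcal S|^2|\mathcal A|$.

The recent preprint [16] also studies which optimal decisions are identified by local information, apparently at a finite horizon. We have seen only part of it, and it may overlap with the finite-state case of Theorem 4.6. We know of no earlier recovery result with a constant number of evaluations for all discounted MDPs.

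## 3 The derivatives of the return in RKHS

This section concerns discounted MDPs. Fix a reference action $a_0$ and let $X=\mathcal S\times(\mathcal A\setminus\{a_0\})$, equipped with $m$ times counting measure. For $u\in C(X)$, the policy $\pi+u$ adds $u(s,a)$ to $\pi(a\mid s)$ and compensates at $a_0$.

**Definition 3.1.** For a continuous positive policy $\pi$ and points $x=(s,a)$, $y=(s',a')$ of $X$, define:

- $d_x$, the density at $s$ of $\sum_{t\ge0}\gamma^t\Pr(s_t\in\cdot)$;
- $q_x=Q^\pi(s,a)-Q^\pi(s,a_0)$;
- $D_{xy}$, the density at $s'$ of $\sum_{t\ge1}\gamma^t\big[\Pr(s_t\in\cdot\mid s,a)-\Pr(s_t\in\cdot\mid s,a_0)\big]$.

Put $g_x=d_xq_x$, and call $x$ *active* if $g_x\ne0$. On active points, the *influence matrix* is
$$e_{xy}=\frac{D_{xy}}{q_xd_y}=B_{xy}+C_{xy},$$
where $B$ is symmetric and $C$ is skew-symmetric.

**Lemma 3.1 (Path expansion (A.1)).** Let $U$ denote multiplication by $u$, and regard $D$ as an integral operator. Then
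$$J(\pi+u)=J(\pi)+\langle d,\,U(I-DU)^{-1}q\rangle .\tag{1}$$
The $k$-th derivative in $u$ at $0$ has a continuous symmetric kernel $G_k$. On active points,
$$G_k(x_1,\dots,x_k)=g_{x_1}\cdots g_{x_k}\sum_{\sigma\in\mathfrak S_k}e_{x_{\sigma(1)}x_{\sigma(2)}}\cdots e_{x_{\sigma(k-1)}x_{\sigma(k)}} .\tag{2}$$
An evaluation of order $p$ at $h$ is equivalent to knowing $J,G_1,\dots,G_p$ at $\pi_h$.

Pairing each path in (2) with its reverse gives $G_1=g$ and
$$G_2(x,y)=2g_xg_yB_{xy},\qquad G_3(x,y,z)=2g_xg_yg_z\big(B_{xy}B_{yz}+B_{yz}B_{zx}+B_{zx}B_{xy}+\Phi_{xyz}\big),\tag{3}$$
where
$$\Phi_{xyz}=C_{xy}C_{yz}+C_{yz}C_{zx}+C_{zx}C_{xy},\qquad\text{so that}\quad\Phi_{xyy}=-C_{xy}^2 .\tag{4}$$
The Hessian therefore reveals $B$ and hides $C$. The third derivative reveals each entry of $C$ up to sign, with some constraints on the signs.

Randomization removes accidental relations among these quantities. Fix a countable dense set $X_0\subset X$. Call $\pi$ *regular* if every polynomial over $\mathbb Q$ in the quantities $d_x,q_x,D_{xy}$, for $x,y\in X_0$, that vanishes at $\pi$ also vanishes at all continuous positive policies.

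**Lemma 3.2 (Random policies (A.2)).** A real-analytic function on $\mathcal H_K$ that is not identically zero is almost surely nonzero at a random $h$. Consequently, for every discounted MDP, a random policy is almost surely regular.

Suppose that $\mathcal S$ is finite and $\pi$ is regular. If $x$ is inactive, then $\partial J/\partial u_x=g_x$ vanishes at every policy, so $J$ does not depend on $u_x$. After dropping these coordinates, (1) becomes an identity of rational functions:
$$J(\pi+u)-J(\pi)=R_e(u):=\mathbf 1^\top W(I-eW)^{-1}\mathbf 1,\qquad W=\operatorname{diag}(g_xu_x).\tag{5}$$

## 4 The recovery of the objective from its derivatives

We first give the two-Hessian method and show that the second Hessian is needed. We then treat a single evaluation point, and finally the need for randomization.

### 4.1 The two-Hessian method

The main step is to show that a second Hessian leaves no continuous freedom in $C$, however degenerate $e$ may be.

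**Lemma 4.1 (Algebraic determination (B.1)).** Let $g$ be a real vector with nonzero entries, and let $e=B+C$ be any real square matrix of the same size. Suppose the coordinates of $u$ are algebraically independent over $\mathbb Q(g,e)$. Then every entry of $C$ is algebraic over the field
$$\mathbb O=\mathbb Q\big(u,\;g,\;B,\;\nabla^2R_e(u)\big).$$

All the generators of $\mathbb O$ can be observed, which leads to the following method.

> **Algorithm 1: Two-Hessian recovery**
>
> **Input:** independent random policies $\pi_1,\pi_2,\pi_3$.
>
> 1. Evaluate to order two at $\pi_1$. Obtain $J(\pi_1)$, the active coordinates, $g$ and $B$.
> 2. Evaluate to order two at $\pi_2$. Obtain $\nabla^2R_e(u)$ at $u=\pi_2-\pi_1$.
> 3. Observe $J(\pi_3)$.
> 4. Enumerate the real skew-symmetric matrices $C'$ with entries algebraic over $\mathbb O$, until $R_{B+C'}(\pi_3-\pi_1)=J(\pi_3)-J(\pi_1)$.
> 5. **Return** the function $\pi\mapsto J(\pi_1)+R_{B+C'}(\pi-\pi_1)$, extended by continuity.

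**Theorem 4.2 (Two Hessians suffice (B.2)).** For every finite discounted MDP, Algorithm 1 halts and returns $J$ with probability one.

Step 4 uses exact real arithmetic. The next theorem shows that no use of exact arithmetic can make up for a missing Hessian.

**Theorem 4.3 (One Hessian does not suffice (B.3)).** Let $n=|\mathcal S|\ge3$ and $|\mathcal A|\ge2$. If
$$k\,(|X|+1)<\tfrac12(n-1)(n-2),$$
then one evaluation of order two and $k$ evaluations of order one do not recover the objective on the discounted MDPs of this size.

For typical MDPs, the enumeration can be replaced by a formula.

**Proposition 4.4 (Explicit recovery (B.4)).** Let $\mathcal S$ be finite, with $|\mathcal S|\ge2$ and $|\mathcal A|\ge3$. Fix two positive policies that differ in exactly one coordinate of $X$. For Lebesgue-almost every discounted MDP, $e$ is obtained from $J,G_1,G_2$ at these two policies in $O(|X|^2)$ arithmetic operations.

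### 4.2 The third derivative determines all the others

By (4), a third-order evaluation leaves only signs undetermined. These signs cannot always be identified. For example, replacing $e$ by $e^\top$ leaves (2) unchanged, and parts of an MDP that do not interact can be transposed separately. We prove that every ambiguity which survives order three is harmless.

**Theorem 4.5 (Order three suffices (C)).** Let $\pi$ be regular for a discounted MDP, and let $I\subset X_0$ be a finite set of active points. If a matrix $e'$ on $I$ reproduces $G_2$ and $G_3$ on $I$ through formula (2), then it reproduces $G_k$ on $I$ for every $k$. Consequently, one evaluation of order three at a random policy recovers the objective on all discounted MDPs.

Theorem 4.3 with $k=0$ shows that the order cannot be lowered.

### 4.3 Episodic problems and the need for randomization

In an episodic MDP, a later decision cannot affect how often an earlier one is reached. Symmetrization then hides nothing.

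Let $\mu_t$ be the law of $(s_t,a_t)$ under $\pi=\pi_h$. The gradient determines the signed measures $\mathsf g_t=A^\pi\mu_t$. The Hessian determines signed measures $\mathsf H_{tt'}$ that represent its blocks between layers $t<t'$ (Appendix D). We write $\mathsf H_{tt'}v$ for the measure on layer $t$ obtained by integrating $v$ in the second argument.

> **Algorithm 2: Hessian back-substitution**
>
> **Input:** the measures $\mathsf g_t$ and $\mathsf H_{tt'}$ at one random policy $\pi$.
>
> For $t=T,\dots,1$:
>
> 1. Set $\Gamma_t=\mathsf g_t+\sum_{t'>t}\mathsf H_{tt'}v_{t'}$ and $\nu_t=\sum_a|\mathsf g_t|(\cdot,a)$.
> 2. Set $F_t(s,a)=\dfrac1{\pi(a\mid s)}\,\dfrac{d\Gamma_t(\cdot,a)}{d\nu_t}(s)$.
> 3. Set $v_t(s,a)=\operatorname{sign}\!\Big(\dfrac{d\mathsf g_t(\cdot,a)}{d\nu_t}(s)\Big)\max_bF_t(s,b)$.
>
> **Return** the policy that chooses the first maximizer of $F_t(s,\cdot)$.

**Theorem 4.6 (One Hessian for episodic MDPs (D)).** For every episodic MDP, Algorithm 2 is almost surely well defined and returns an optimal policy.

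**Theorem 4.7 (Deterministic lower bound (E)).** Let $T,p\ge1$ and $0<\varepsilon<1$. Consider episodic MDPs with two states per layer, sufficiently many actions and returns in $[0,1]$. Every deterministic adaptive method that always finds an $\varepsilon$-optimal policy needs at least $\lceil T/p\rceil$ evaluations of order $p$ on some such MDP.

Adding an absorbing state and rescaling the rewards turns these examples into discounted MDPs. Hence Theorems 4.2 and 4.5 also cannot be made deterministic.

## 5 Worked example

Take $\gamma=3/4$, two equally likely initial states, and a third, absorbing state with zero reward. The table gives the probabilities of moving to states 1 and 2 in units of $1/48$. The remaining probability goes to the absorbing state.

| State, action | Reward | MDP I | MDP II |
|---|---|---|---|
| 1, 0 | $1$ | (20, 4) | (19, 7) |
| 1, 1 | $-1$ | (12, 28) | (13, 25) |
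| 2, 0 | $-5$ | (16, 16) | (31, 11) |
| 2, 1 | $5$ | (16, 16) | (1, 21) |

At the uniform policy, both MDPs have $d=(1,1)$, $q=(-2,10)$ and $D_{11}=D_{22}=0$. The pair $(D_{12},D_{21})$ is $(1/2,0)$ in MDP I and $(3/8,-5/8)$ in MDP II. With $u_s=\pi(1\mid s)-1/2$, formula (1) gives
$$J=\frac{-2u_1+10u_2+5u_1u_2}{1-\kappa u_1u_2},\qquad\kappa_{\rm I}=0,\quad\kappa_{\rm II}=-\tfrac{15}{64}.$$

The two MDPs share their value, gradient and Hessian at $h=0$, so Policy Newton takes the same first step in both. Their optimal policies nevertheless differ. The action pairs $(1,1)$ and $(0,1)$ earn $21/4>19/4$ in MDP I, but $1344/271<1216/241$ in MDP II. The other two pairs earn negative returns. The third derivative $\partial_1\partial_2^2J(0)=20\kappa$ supplies the one missing number.

## 6 Conclusion and future work

With a universal kernel, the Hessian operator carries global information. One Hessian solves an episodic MDP. Two Hessians and one further return determine the objective of a finite discounted MDP. At a random policy, derivatives beyond the third add nothing.

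Algorithm 1 has no running-time bound, and we prove no stability under sampling noise that is uniform over MDPs. We do not know whether its final return value can always be omitted, or whether two Hessians suffice on continuous state spaces. We also do not treat a finite horizon in which the policy cannot observe time.

## Appendix A. The derivation of the path expansion

### A.1 Proof of Lemma 3.1

The series defining $d$, $q$ and $D$ converge uniformly, so these functions are continuous. Let $N=(I-\gamma P^\pi)^{-1}$ on $C(\mathcal S)$, and let $\Sigma:C(X)\to C(\mathcal S)$ sum over actions. Define
$$(\Lambda f)(s,a)=\gamma\int\big[P(s'\mid s,a)-P(s'\mid s,a_0)\big]f(s')\,dm(s').$$
Then $D=\Lambda N\Sigma$ and $\gamma P^{\pi+u}=\gamma P^\pi+\Sigma U\Lambda$.

Mark quantities at $\pi+u$ with a tilde. Subtracting the two Bellman equations gives $\tilde V-V=N\Sigma U\tilde q$. The resolvent identity gives $\tilde N-N=N\Sigma U\Lambda\tilde N=\tilde N\Sigma U\Lambda N$. Hence
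$$\tilde J-J=\langle d,U\tilde q\rangle,\qquad\tilde q=q+DU\tilde q,\qquad\tilde D=D+DU\tilde D,\qquad\tilde d_y=d_y+\langle d,U\tilde D_{\cdot y}\rangle,\tag{6}$$
and $I+\tilde DU$ is the inverse of $I-DU$. This proves (1).

The Neumann series shows that $J$, $d_x$, $q_x$ and $D_{xy}$ are analytic in $u$. It also shows that $G_k$ is the sum of
$$d_{x_1}D_{x_1x_2}\cdots D_{x_{k-1}x_k}q_{x_k}\tag{7}$$
over all orderings of its arguments. Substituting $D_{xy}=q_xe_{xy}d_y$ gives (2).

The map $h\mapsto J(\pi_h)$ is analytic on $C(\mathcal S\times\mathcal A)$. By universality, its derivatives are determined by their restrictions to $\mathcal H_K$. The softmax map has the analytic right inverse $\pi'\mapsto h+\log(\pi'/\pi_h)$. The chain rule therefore converts derivatives up to order $p$ in $h$ into those in $u$, and conversely. Since $m$ has full support, the latter determine the continuous kernels $G_1,\dots,G_p$. ∎

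### A.2 Proof of Lemma 3.2

Let $F$ be analytic and not identically zero. By continuity, $F$ is nonzero somewhere on $\operatorname{span}(\psi_1,\dots,\psi_l)$ for some $l$. Condition on $w=\sum_{j>l}2^{-j}\zeta_j\psi_j$. The function
$$(c,\lambda)\mapsto F\Big(\sum_{j\le l}c_j\psi_j+\lambda w\Big)$$
is analytic on $\mathbb R^{l+1}$ and is not identically zero, so its zero set is Lebesgue-null. The random vector $\big((\lambda2^{-j}\zeta_j)_{j\le l},\lambda\big)$ has a density. This proves the first claim.

The definition of regularity involves countably many polynomials, and each is an analytic function of $h$. One that vanishes on all of $\mathcal H_K$ vanishes at all continuous positive policies, by density. Each of the others is almost surely nonzero. ∎

## Appendix B. The proofs for two Hessians

### B.1 Proof of Lemma 4.1

We use a standard fact [17]. Let $E/E_0$ be a finitely generated field extension of characteristic zero. The derivations of $E$ that vanish on $E_0$ form an $E$-vector space, and the partial derivatives with respect to any transcendence basis form a basis of it. In particular, the extension is algebraic exactly when this space is zero.

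**Reduction to a rank condition.** Number the coordinates $1,2,\dots$, and put $L=\mathbb Q(g,e)$ and $L_0=\mathbb Q(g,B)$. Let $\delta_1,\dots,\delta_l$ be the partial derivatives for a transcendence basis of $L/L_0$. If $l=0$, there is nothing to prove.

Extend the $\delta_i$ to $L(u)$ by $\delta_iu=0$. Because $u$ is algebraically independent over $L$, they form a basis of the derivations of $L(u)$ over $L_0(u)$. Since $L_0(u)\subset\mathbb O\subset L(u)$, it suffices to show that
$$M(u)=\big(\delta_i\,\partial_j\partial_kR_e(u)\big)_{(j,k),\,i}$$
has rank $l$.

Regard $u$ as a vector of indeterminates and expand at zero:
$$\partial_j\partial_kR_e(u)=G_2(j,k)+\sum_ou_oG_3(o,j,k)+O(u^2).$$
The derivations act on the coefficients of this series, and they annihilate $G_2$ by (3). Hence $M(u)=M_1(u)+O(u^2)$, where $M_1$ is linear in $u$. A nonzero $l\times l$ minor of $M_1$ is the lowest-order term of the corresponding minor of $M$. It therefore suffices to find one substitution for $u$ under which $M_1$ has rank $l$.

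**A triangular limit.** Substitute $u_o=t^o/g_o$, where $t$ is an indeterminate. View each row as a linear form in $\delta\in\operatorname{span}(\delta_1,\dots,\delta_l)$. By (3), row $(j,k)$ divided by $2g_jg_k$ is $\sum_ot^o\,\delta\Phi_{ojk}$.

Fix $j<k$ with $C_{jk}\neq0$, and put $f_o=C_{oj}-C_{ok}$. By (4),
$$\Phi_{ojk}-\tfrac12\Phi_{ojj}-\tfrac12\Phi_{okk}=f_oC_{jk}+\tfrac12f_o^2 .$$
The row space thus contains
$$\sum_ot^o\big[f_o\,\delta C_{jk}+(C_{jk}+f_o)\,\delta f_o\big].\tag{8}$$
If $f_o=0$, then $\delta f_o=0$ as well, so that term of (8) vanishes for every $\delta$.

Let $o=o(j,k)$ be the least index with $f_o\ne0$. Since $f_j=-C_{jk}\ne0$, we have $o\le j$. Divide (8) by $t^o$ and set $t=0$. This gives the equations
$$f_o\,\delta C_{jk}+(C_{jk}+f_o)\,\delta f_o=0,\qquad o=o(j,k).\tag{9}$$

We show by induction on $j$ that (9) forces $\delta C_{jk}=0$ for all $k>j$.

- If $C_{jk}=0$, this is immediate.
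- If $o=j$, then $C_{jk}+f_o=0$, and (9) gives $\delta C_{jk}=0$.
- If $o<j$, then $\delta f_o=\delta C_{oj}-\delta C_{ok}=0$ by induction, and (9) again gives $\delta C_{jk}=0$.

As $L=L_0(C)$, it follows that $\delta=0$. The rescaled rows have rank $l$ at $t=0$, and hence also over $L(t)$. ∎

### B.2 Proof of Theorem 4.2

Almost surely $\pi_1$ is regular, so (5) holds. Condition on $\pi_1$. The field $\mathbb Q(g,e)$ is countable, and $h\mapsto\pi_h$ maps onto the open set of positive policies. Apply Lemma 3.2 to each nonzero polynomial over this field. It follows that the coordinates of $\pi_2-\pi_1$ are almost surely algebraically independent over it. By Lemma 4.1, the countable list in Step 4 contains the true matrix $C$.

Now condition on $\pi_2$ as well, which fixes the list. Suppose $R_{B+C'}\neq R_e$ as rational functions. The product of their denominators and the numerator of their difference is then a nonzero polynomial. By Lemma 3.2, both functions are almost surely defined and unequal at $\pi_3-\pi_1$.

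Thus, almost surely, the true candidate passes the test, and every candidate that passes defines the function $R_e$. ∎

### B.3 Proof of Theorem 4.3

Fix $\gamma$ and consider the open set of MDPs with strictly positive $\rho$ and $P$. Suppose a rule recovers the objective. By Fubini's theorem, there is a fixed tuple of policies at which it succeeds for almost every MDP in this set. Let $\pi$ be the policy evaluated to order two.

The entry $D_{xy}$ depends on $y$ only through its state $s'$, so write it as $D_{xs'}$. The variables $(\rho,P^\pi,V^\pi,q,D)$, with the rows of $D$ summing to zero, are smooth coordinates on our open set. Indeed, the MDP is recovered from
$$\Lambda=D(I-\gamma P^\pi),\qquad r^\pi=(I-\gamma P^\pi)V^\pi,\qquad r(s,a)-r(s,a_0)=(q-\Lambda V^\pi)_{(s,a)} .$$
The positive vector $d$ depends only on $\rho$ and $P^\pi$.

Fix all coordinates except $D$, with every $q_x\ne0$. For a skew-symmetric $n\times n$ matrix $c$ with $cd=0$, make the change
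$$D_{xs'}\mapsto D_{xs'}+q_x\,c_{ss'}\,d_{s'},\qquad x=(s,a).$$
This preserves the zero row sums and replaces $e_{xy}$ by $e_{xy}+c_{ss'}$. It therefore preserves $J(\pi)$, $g$ and $B$, and so the whole second-order evaluation. These matrices $c$ form a space of dimension $(n-1)(n-2)/2$. By Fubini's theorem again, the rule succeeds for almost every $c$ in a nonempty open subset of one such slice.

By (3) and (4), the function $J$ determines $C$ up to finitely many sign choices. The map from $c$ to the remaining $k(|X|+1)$ observed numbers must therefore be finite-to-one on a set of full measure.

That map is smooth, and its rank is less than the dimension of the slice. Near a point of maximal rank, it is a projection in suitable coordinates, with fibers of positive dimension. A set of full measure meets one of these fibers in an infinite set, which is a contradiction. ∎

### B.4 Proof of Proposition 4.4

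Let the policies differ in coordinate $o$, and mark the second with a tilde. Choose two coordinates $x,\hat x$ at each state. Assume that $g$ and $\tilde g$ have no zero entries and that $e_{xo}\ne e_{\hat xo}$ at each state. In the coordinates of B.3, these conditions say that certain nonzero rational functions do not vanish. They therefore hold almost everywhere.

Put $\theta=\tilde J-J=d_ou_o\tilde q_o\ne0$. Equations (6) give
$$\tilde g_x=g_x(1+\theta e_{xo})(1+\theta e_{ox}),\qquad\tilde e_{xy}=\frac{e_{xy}+\theta e_{xo}e_{oy}}{(1+\theta e_{xo})(1+\theta e_{oy})}.$$
The first formula and $B_{xo}$ determine $w_x=e_{xo}e_{ox}$. Since $e_{ox}=e_{o\hat x}$,
$$e_{ox}=\frac{w_x-w_{\hat x}}{2(B_{xo}-B_{\hat xo})}.$$
This gives row $o$ of $e$, and $B$ then gives column $o$.

For any $y$, the equations $e_{xy}+e_{yx}=2B_{xy}$ and $\tilde e_{xy}+\tilde e_{yx}=2\tilde B_{xy}$ are now linear in $(e_{xy},e_{yx})$. They are independent exactly when $\varphi_x\ne\varphi_y$, where $\varphi_x=(1+\theta e_{xo})/(1+\theta e_{ox})$. Since $\varphi_x\ne\varphi_{\hat x}$, one of $x,\hat x$ gives an independent system. Solving it yields $e_{yx}$, which depends on $x$ only through its state. This determines every entry of $e$. ∎

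## Appendix C. Proof for the third derivative

**Derivations.** For $z\in X$, define
$$\partial_zd_y=d_zD_{zy},\qquad\partial_zq_x=D_{xz}q_z,\qquad\partial_zD_{xy}=D_{xz}D_{zy},$$
and extend $\partial_z$ to polynomials by the product rule. By (6), the derivative of a polynomial $F$ in the policy direction $u$ is $\int_X(\partial_zF)\,u(z)\,dz$.

Suppose $F$ has rational coefficients, involves only points of $X_0$, and vanishes at the regular policy $\pi$. Then it vanishes at all positive policies, so this integral is zero for all $u$. Since $\partial_zF$ is continuous in $z$, it vanishes at $\pi$ for every $z$. Hence each $\partial_z$ with $z\in X_0$ is a well-defined derivation of the field $\mathbb F\subset\mathbb R$ generated by the values $d_x,q_x,D_{xy}$ at $\pi$, for $x,y\in X_0$.

Applying $\partial_z$ to (7) inserts $z$ in every position of the path. Therefore
$$G_k(x_1,\dots,x_k)=\partial_{x_k}\cdots\partial_{x_2}\,g_{x_1}.\tag{10}$$
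On active points, the quotient rule gives
$$\partial_zg_x=g_xg_z(e_{xz}+e_{zx}),\qquad\partial_ze_{xy}=g_z\Psi_e(x,y,z),\tag{11}$$
where
$$\Psi_e(x,y,z)=e_{xz}e_{zy}-e_{xy}(e_{xz}+e_{zy})=(e_{xz}-e_{xy})(e_{zy}-e_{xy})-e_{xy}^2 .$$

The rules (11) alone imply that (10) equals (2). To see this, differentiate one monomial of (2). The factors $g_{x_i}$ multiply it by $g_z\sum_i(e_{x_iz}+e_{zx_i})$. The subtracted terms of $\Psi_e$ cancel all of these except $e_{zx_1}$ and $e_{x_kz}$, which insert $z$ at the two ends. The product terms of $\Psi_e$ insert $z$ in the interior positions.

It thus suffices to prove that the entries of $e'$ lie in $\mathbb F$ and satisfy (11) on $I$.

**A rigidity property.** For active $x,y,z\in X_0$, we claim that
$$C_{xy}\ne0\ \text{ and }\ C_{xz}=C_{yz}\quad\Longrightarrow\quad e_{xz}=e_{yz}\ \text{ and }\ e_{zx}=e_{zy}.\tag{12}$$
By hypothesis, $\eta:=e_{yz}-e_{xz}=e_{zy}-e_{zx}$. Applying (11) to these two expressions gives
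$$-\partial_y\eta=g_y\,\eta\,(e_{xy}+e_{yz})=g_y\,\eta\,(e_{yx}+e_{zy}).$$
Hence $\eta(C_{xy}+C_{yz})=0$. Exchanging $x$ and $y$ gives $\eta(-C_{xy}+C_{xz})=0$. Subtracting yields $2\eta C_{xy}=0$, so $\eta=0$.

**Verification for $e'$.** By (3) and (4), we have $B'=B$, $\Phi'=\Phi$ and $C'_{xy}=\pm C_{xy}$. Thus $e'_{xy}\in\{e_{xy},e_{yx}\}\subset\mathbb F$, and the first rule in (11) holds for $e'$.

Call a pair with $C_{xy}\ne0$ *kept* if $C'_{xy}=C_{xy}$, and *flipped* otherwise. Fix $x,y,z\in I$, allowing repetitions. We show that $\partial_ze'_{xy}=g_z\Psi_{e'}(x,y,z)$.

If the triple has no flipped pair, then $e'=e$ on it and the claim holds. If it has no kept pair, then $e'=e^\top$ on it, and the claim follows from $\Psi_{e^\top}(x,y,z)=\Psi_e(y,x,z)$.

Suppose both kinds occur, so that the three points are distinct. Among $C_{xy},C_{yz},C_{zx}$, let $c_+$ be the sum of the kept entries and $c_-$ the sum of the flipped entries. Then
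$$0=\Phi_{xyz}-\Phi'_{xyz}=2c_+c_- .$$
A sum with a single term is nonzero. So two pairs are of the same kind and their entries cancel, while the third pair is of the other kind.

Let $w$ be the vertex shared by the first two pairs. By (12), the two entries of $e$ directed into $w$ have a common value $\alpha$, and the two directed out of $w$ have a common value $\beta$. The same holds for $e'$, with $\alpha$ and $\beta$ possibly exchanged. Define
$$\chi(\xi)=\begin{cases}\alpha\beta-(\alpha+\beta)\xi&\text{if }w=z,\\-\xi^2&\text{if }w\in\{x,y\}.\end{cases}$$
The two expressions for $\Psi$ show that
$$\Psi_e(x,y,z)=\chi(e_{xy}),\qquad\Psi_e(y,x,z)=\chi(e_{yx}),\qquad\Psi_{e'}(x,y,z)=\chi(e'_{xy}).$$
Since $e'_{xy}$ equals $e_{xy}$ or $e_{yx}$, we obtain $\partial_ze'_{xy}=g_z\chi(e'_{xy})=g_z\Psi_{e'}(x,y,z)$. This proves the first assertion.

**Recovery.** A random policy is almost surely regular. Take a tuple from $X_0$. If it contains an inactive point, then $G_k=0$ there, by (10) and symmetry. Otherwise, search the finitely many sign choices for a matrix $e'$ consistent with $G_2$ and $G_3$, and apply (2).

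Continuity now gives every $G_k$ on all of $X^k$. The Taylor series gives $J$ near $\pi$, and analytic continuation along segments gives it at all continuous positive policies. Every Borel policy is an $m$-almost everywhere limit of such policies, so dominated convergence gives its return. ∎

## Appendix D. Proof for episodic problems

**The derivatives as measures.** The policy gradient formula is $\langle\nabla J,v\rangle=\sum_t\int vA^\pi\,d\mu_t$. As in A.1, both derivatives extend uniquely to continuous directions. Let $u$ be supported on layer $t$ and $v$ on layer $t'>t$. The logits of layer $t$ do not affect $A^\pi$ on layer $t'$, so
$$\nabla^2J[u,v]=\mathbb E\Big[\big(u(s_t,a_t)-\mathbb E[u(s_t,a_t)\mid s_t]\big)\,(vA^\pi)(s_{t'},a_{t'})\Big].$$
This determines a finite signed measure $\mathsf H_{tt'}$. Whenever $vA^\pi$ is $\mu_{t'}$-integrable, the density of $\mathsf H_{tt'}v$ with respect to $\mu_t$ is
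$$\mathbb E[(vA^\pi)(s_{t'},a_{t'})\mid s,a]-\mathbb E[(vA^\pi)(s_{t'},a_{t'})\mid s].\tag{13}$$

**States with zero advantage.** Fix $s$. The map $h\mapsto A^{\pi_h}(s,\cdot)$ is analytic. Suppose it is identically zero. By universality, some sequence $\pi_{h_j}$ converges to an optimal policy almost everywhere for the state laws reached from $s$ under uniform actions. Bounded convergence then shows that $Q^*(s,\cdot)$ is constant. If the map is not identically zero, it is almost surely nonzero by Lemma 3.2.

All positive policies have mutually equivalent state laws. By Fubini's theorem, the following therefore holds with probability one:
$$A^\pi(s,\cdot)=0\ \Longrightarrow\ Q^*(s,\cdot)\text{ is constant},\qquad\text{for almost every }s.\tag{14}$$

**The recursion.** Put $\bar Q(s,a)=Q^*(s,a)-\sum_b\pi(b\mid s)Q^*(s,b)$ and $\Delta(s)=\max_a\bar Q(s,a)$. The Bellman equations give
$$(V^*-V^\pi)(s)=\Delta(s)+\mathbb E[(V^*-V^\pi)(s_{t+1})\mid s_t=s].$$
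Iterating gives $(Q^*-Q^\pi)(s,a)=\sum_{t'>t}\mathbb E[\Delta(s_{t'})\mid s,a]$. After centering over actions,
$$\bar Q(s,a)=A^\pi(s,a)+\sum_{t'>t}\big(\mathbb E[\Delta(s_{t'})\mid s,a]-\mathbb E[\Delta(s_{t'})\mid s]\big).\tag{15}$$

We prove $\Gamma_t=\bar Q\mu_t$ by backward induction. Suppose it holds for every $t'>t$. By (14), $\Gamma_{t'}(\cdot,a)$ is absolutely continuous with respect to $\nu_{t'}$. Write $\omega(s)=\sum_a\pi(a\mid s)|A^\pi(s,a)|$. Almost everywhere on $\{\omega>0\}$,
$$F_{t'}=\bar Q/\omega,\qquad v_{t'}A^\pi=|A^\pi|\,\Delta/\omega .$$
On $\{\omega=0\}$, both $v_{t'}A^\pi$ and $\Delta$ vanish almost everywhere. Hence $v_{t'}A^\pi$ is nonnegative, with bounded conditional mean $\Delta(s_{t'})$ given the state. Equations (13) and (15) now give $\Gamma_t=\bar Q\mu_t$.

The returned policy is therefore greedy for $Q^*$ at almost every state visited by $\pi$. Its own state laws are absolutely continuous with respect to those of $\pi$, so it is optimal. ∎

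## Appendix E. Proof for the deterministic lower bound

We use a resisting oracle in the sense of [18]. Choose $\eta\in(0,1)$ with $(1-\eta)^T>\varepsilon$, and take $|\mathcal A|>2/\eta$.

For any two distributions on $\mathcal A$, there is a vector $b\in[0,1]^{\mathcal A}$ with mean $\eta$ under both and with $\max_ab(a)=1$. To find it, maximize $\sum_ab(a)$ subject to the two mean constraints. The constant vector $\eta$ is feasible, so the maximum exceeds $2$. A maximizing vertex has at most two fractional coordinates, so one of its coordinates equals $1$.

Each layer has a good state and a bad state, and the episode starts in the good one. The next state is good with probability $\eta$ from the bad state, and with probability $b_t(a)$ from the good state. The only reward is paid at step $T$, and it equals this probability. With $\ell_t=\sum_a\pi(a\mid t,\text{good})\,b_t(a)-\eta$, the return is
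$$J=\eta\,(1+\ell_T+\ell_T\ell_{T-1}+\dots+\ell_T\cdots\ell_2)+\ell_T\cdots\ell_1 .$$

Suppose a method makes $k$ evaluations, where $kp<T$. We choose the vectors $b_t$ as above, in stages.

- At evaluation $i$, fix $b_t$ for $T-ip<t\le T-(i-1)p$ so that $\ell_t$ vanishes at the current policy and, if $i>1$, at the preceding one.
- After the method stops, fix the remaining $b_t$ so that $\ell_t$ vanishes at the output policy and, if $k>0$, at the last evaluated policy. This includes $b_1$.

Consider a term of $J$ that involves a vector not yet fixed at evaluation $i$. It contains the $p+1$ factors $\ell_t$ with $T-ip\le t\le T-(i-1)p$. In the final MDP, all of them vanish at the $i$-th policy. The term therefore contributes nothing to derivatives of order at most $p$ there. So each answer can be computed from the vectors already fixed, and all answers agree with the final MDP.

Since $\max_ab_t(a)=1$, the optimal values of the good and bad states in layer $t$ differ by $(1-\eta)^{T-t+1}$. On its first step, the output policy moves to the good state with probability $\eta$, whereas an optimal policy does so with probability $1$. Its loss is thus at least $(1-\eta)^T>\varepsilon$. ∎
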